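\documentclass[12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\PCSP}{\mathrm{PCSP}}

\title[Smallest sandwiches for Boolean promise problems]{The size of smallest sandwiches for Boolean Promise Constraint Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Promise Constraint Satisfaction Problem $\PCSP(\A,\B)$ reduces to $\CSP(\C)$ whenever $\A\to\C\to\B$. Deng et al.\ found Boolean $\A,\B$ for which the smallest such $\C$ with tractable $\CSP$ has size $3$. Assuming $\mathrm{P}\neq\mathrm{NP}$, we determine this size up to a factor of about $2$ for every Boolean $\A$ and every finite $\B$. We define explicit tractable structures $\K_m(\A)$ and show that a finite tractable sandwich exists iff some $\K_m(\A)$ maps to $\B$. For the least such $m$, the smallest tractable sandwich has between $m$ and $2m+2$ elements. For every $m$, both bounds are attained with Boolean $\B$. In particular, every positive integer is the size of a smallest tractable sandwich of a Boolean $\PCSP$.
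\end{abstract}

\maketitle

\section{Introduction}

Let $\A,\B$ be relational structures of the same finite type with a homomorphism $\A\to\B$. The Constraint Satisfaction Problem $\CSP(\A)$ asks whether a finite input structure maps homomorphically to $\A$. The promise problem $\PCSP(\A,\B)$ asks to tell inputs that map to $\A$ from inputs that do not even map to $\B$, see~\cite{BG}. A structure $\C$ with $\A\to\C\to\B$ is a \emph{sandwich} for $\A,\B$. Any algorithm for $\CSP(\C)$ then solves $\PCSP(\A,\B)$. We call $\C$ \emph{tractable} if $\CSP(\C)$ is in P, and we assume $\mathrm{P}\neq\mathrm{NP}$ throughout.

Deng, El Sai, Manders, Mayr, Nakkirt and Sparks~\cite{DEMMNS} introduced the function
\[ c(\A,\B):=\min\{|C| \ :\ \C \text{ is a finite tractable sandwich for } \A,\B\}. \]
Their main theorem gives Boolean $\A,\B$, that is, structures on $\{0,1\}$, with $c(\A,\B)=3$. Kazda, Mayr and Zhuk~\cite{KMZ} replaced $3$ by an arbitrary prime. In these examples the sandwich is \emph{affine}: its relations are cosets in powers of an abelian group. The lower bounds in~\cite{KMZ} come from a missing cyclic polymorphism of prime arity, which is why they are prime. For other tractable Boolean problems $c(\A,\B)$ is undefined~\cite{Ba,AB}. In general, Zhuk~\cite{Zh} showed that a Boolean $\A$ and a structure $\B$ with a finite tractable sandwich have symmetric polymorphisms of arbitrarily large arity.

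We estimate $c(\A,\B)$ for all Boolean $\A$ and all finite $\B$. In Section~\ref{sec:canonical} we close $\A$ simultaneously under union, majority and $x-y+z \bmod m$. This yields a tractable structure $\K_m(\A)$ of size $2m+2$. Let
\[ m(\A,\B):=\min\{m\geq 1\ :\ \K_m(\A)\to\B\}. \]
Our main result, Theorem~\ref{thm:main}, says that $c(\A,\B)$ is defined iff $m(\A,\B)$ is, and that
\begin{equation}\label{eq:main}
 m(\A,\B)\ \leq\ c(\A,\B)\ \leq\ 2\,m(\A,\B)+2 .
\end{equation}
In Section~\ref{sec:extremal} we show that both inequalities are sharp for every value of $m(\A,\B)$, even for Boolean $\B$. So $c$ takes every positive integer value on Boolean structures. The examples for the upper bound have no affine sandwich at all.

The substance of~\eqref{eq:main} is the lower bound. It rests on Theorem~\ref{thm:terms}, which gives terms of a finite Taylor algebra $C$ whose values on two given elements are periodic \emph{with period at most $|C|$}. The closest earlier results are Zhuk's terms that are symmetric on all two-element sets~\cite[Theorem 2]{Zh} and Brady's terms for intersecting families~\cite[Theorem 6]{Br}. The latter give period $1$ for algebras of bounded width. Our proof, in Sections~\ref{sec:tools} and~\ref{sec:modulus}, uses the absorption theory of Barto and Kozik~\cite{BK} and minimal Taylor algebras~\cite{BBBKZ}. Like Brady and Zhuk, we study the relation generated by the projections on two-valued tuples. The idea that its dependencies come from central extensions is present in Zhuk's perfect linear congruences~\cite{Zh}. We obtain these extensions from free group actions, which allows us to count elements.

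\section{Canonical sandwiches}\label{sec:canonical}

We write $[\Phi]\in\{0,1\}$ for the truth value of a statement $\Phi$. Let $X$ be a finite nonempty set. A family of nonempty subsets of $X$ is \emph{intersecting} if any two members meet. A maximal intersecting family is closed upwards and contains exactly one of $S$ and $\bar S:=X\setminus S$ for each $S\subseteq X$. The characteristic functions of these families are the monotone self-dual Boolean functions, that is, the term operations of the Boolean majority operation~\cite{Po}.

An \emph{$m$-weighting} is a triple $\kappa=(X,\mu,a)$, where $\mu$ is a maximal intersecting family on $X$ and $a\colon X\to\Z_m$ has sum $1$. For $S\subseteq X$ put $a(S):=\sum_{i\in S}a(i)$ and
\[ \kappa(S):=\begin{cases} 0 & \text{if } S=\emptyset,\\ 1 & \text{if } S=X,\\ ([S\in\mu],a(S)) & \text{otherwise.}\end{cases} \]
For Boolean $\A$, the structure $\K_m(\A)$ has domain $\{0,1\}\cup(\{0,1\}\times\Z_m)$. For an $n$-ary symbol $R$, its relation consists of the tuples
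\[ (\kappa(S_1),\dots,\kappa(S_n)),\qquad S_j:=\{r\in X\ :\ r_j=1\}, \]
where $\kappa$ ranges over the $m$-weightings on nonempty subsets $X$ of $R^\A$.

\begin{theorem}\label{thm:main}
Let $\A$ be a Boolean structure of finite type, and assume $\mathrm{P}\neq\mathrm{NP}$.
\begin{enumerate}
\item\label{it:tractable} For every $m\geq1$ we have $\A\to\K_m(\A)$, and $\K_m(\A)$ is tractable.
\item\label{it:factor} If $\C$ is finite and tractable and $\A\to\C$, then $\K_m(\A)\to\C$ for some $m\leq|C|$.
\item\label{it:bounds} For finite $\B$, the number $c(\A,\B)$ is defined iff $m(\A,\B)$ is, and then $m(\A,\B)\leq c(\A,\B)\leq 2\,m(\A,\B)+2$.
\end{enumerate}
\end{theorem}

A finite idempotent algebra is \emph{Taylor} if it has a cyclic term of arity at least $2$. It then has cyclic terms of all prime arities greater than its size~\cite{BK}. The idempotent polymorphisms of a finite tractable core form a Taylor algebra~\cite{BJK,BK}. We deduce Theorem~\ref{thm:main} from the following statement, which is proved in Section~\ref{sec:modulus} without any complexity assumption.

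\begin{theorem}\label{thm:terms}
Let $C$ be a finite idempotent Taylor algebra and $c_0,c_1\in C$. For a term $t$ with variables indexed by $X$, let $t[S]$ be its value on the tuple that is $c_1$ on $S$ and $c_0$ on $\bar S$. There exist $m\leq|C|$ and $h\colon\{0,1\}\times\Z_m\to C$ such that every $m$-weighting $\kappa=(X,\mu,a)$ admits a term $t$ with
\[ t[S]=h(\kappa(S))\quad\text{for all } \emptyset\neq S\subsetneq X. \]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For~\eqref{it:tractable}, weightings on singletons show that the inclusion $\A\to\K_m(\A)$ is a homomorphism. Consider an instance of $\CSP(\K_m(\A))$. A choice of a nonempty set $X\subseteq R^\A$ for each constraint is \emph{consistent} if all occurrences of a variable receive the same set of values from these sets. Read $b\in\{0,1\}$ as the pair $(b,b\bmod m)$. Then the instance is solvable iff there are
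\begin{itemize}
\item a consistent choice,
\item a Boolean assignment that sends each constraint into the closure of its set $X$ under majority, and
\item an assignment in $\Z_m$ that sends each constraint into the affine hull of its set $X$ modulo $m$.
\end{itemize}
Consistent choices are closed under union, and arc consistency finds the largest one if there is any. Enlarging the sets $X$ preserves the last two conditions. So it remains to solve one instance of 2-SAT and one linear system over $\Z_m$.

For~\eqref{it:factor} we may assume that $\C$ is a core. Let $f\colon\A\to\C$. Apply Theorem~\ref{thm:terms} to the idempotent polymorphisms of $\C$ with $c_b:=f(b)$, and extend $h$ by $h(b):=c_b$. Consider the tuple of $\K_m(\A)$ given by a weighting $\kappa$ on $X\subseteq R^\A$. Its image under $h$ is obtained by applying the term for $\kappa$ to the tuples $f(r)\in R^\C$ for $r\in X$. Hence $h$ is a homomorphism.

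Item~\eqref{it:bounds} follows from~\eqref{it:tractable} and~\eqref{it:factor}.
\end{proof}

\section{Extremal sandwiches}\label{sec:extremal}

Neither bound in Theorem~\ref{thm:main} can be improved for any $m$. As in~\cite{KMZ}, the relation of $\A$ will list the projections of a fixed arity. We make no attempt to keep this arity small.

\begin{theorem}\label{thm:examples}
Assume $\mathrm{P}\neq\mathrm{NP}$. For every $m\geq1$ there are Boolean structures $\A,\B,\B'$ with a single relation such that
\begin{enumerate}
\item $m(\A,\B)=m$ and $c(\A,\B)=m$,
\item $m(\A,\B')=m$ and $c(\A,\B')=2m+2$,
\item\label{it:noaffine} $\A,\B'$ have no affine sandwich, finite or infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a prime $q>4m$ with $q\equiv1\pmod m$, and let $I$ be a $q\times q$ array of points. Index the coordinates of $R$ by the subsets of $I$, so that tuples are functions on subsets. Let $g$ map the elements $1$ and $(0,0)$ of $\K_m(\A)$ to $1$ and all others to $0$. Put
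\begin{align*}
 R^\A&:=\{S\mapsto[i\in S]\ :\ i\in I\},\\
 R^\B&:=\{S\mapsto[a(S)=0]\ :\ a\colon I\to\Z_m,\ a(I)=1\},\\
 R^{\B'}&:=\{S\mapsto g(\kappa(S\cap X))\ :\ \kappa \text{ an $m$-weighting on some } X\subseteq I\}.
\end{align*}
The functions $S\mapsto a(S)$ form an affine sandwich of size $m$ for $\A,\B$, and $\K_m(\A)$ maps to it. Also $g\colon\K_m(\A)\to\B'$. This gives the upper bounds for all four numbers.

We start with an observation on tuples. Let $P\in R^\B$, or let $P\in R^{\B'}$ come from a weighting $(X,\mu,a)$ with $X=I$. In the first case call every set \emph{small}. In the second case call $S$ small if $S\notin\mu$. Subsets of small sets are small, one of any two disjoint sets is small, and for $\emptyset\neq S\subsetneq I$
\begin{equation}\label{eq:P}
 P(S)=1 \iff S \text{ is small and } a(S)=0.
\end{equation}
Call $P$ \emph{row-symmetric} if its value on a union of rows depends only on their number. We claim that then
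\begin{equation}\label{eq:rows}
 \text{each row has weight $1$, and each union of $m$ rows is small.}
\end{equation}
Indeed, some union of $m$ rows is small. Among these rows some $k\geq1$ have total weight $0$. By~\eqref{eq:P} every union of $k$ rows is small and has weight $0$. As $k<q$, all rows have the same weight. This weight is $1$ because $q\equiv1\pmod m$. Hence $k=m$, and~\eqref{eq:rows} follows.

Let $m_0:=m(\A,\B)\leq m$. Choose one point in each row. On these points take the $m_0$-weighting with constant weight $1/q$ and the family of sets of size $>q/2$. Its image in $R^\B$ is row-symmetric and has the same value on $m$ rows as on $m+m_0$ rows. By~\eqref{eq:P} and~\eqref{eq:rows}, $m$ divides $m_0$. So $m(\A,\B)=m$.

Now let $\C$ be a tractable core with $|C|\leq2m+1$, with a homomorphism $f$ from $\A$ and a homomorphism $f'$ to $\B$ or to $\B'$. Apply Theorem~\ref{thm:terms} with $c_b:=f(b)$. Its modulus is less than $q$, so we can again use constant weights $1/q$. We obtain a $q$-ary idempotent polymorphism $t$ such that $t[U]=e_{|U|}$ depends only on $|U|$. We may take $t$ to be cyclic, by applying a $q$-ary cyclic term to its cyclic shifts. If $S$ has $s_i$ points in row $i$, put
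\[ P(S):=f'(t(e_{s_1},\dots,e_{s_q})). \]
The tuple $P$ comes from the polymorphism $t(t(\dots),\dots,t(\dots))$, so it is in $R^\B$ or $R^{\B'}$, respectively. It is row-symmetric. It is also invariant under the transitive group $\Gamma$ generated by the permutations within rows and the cyclic shift of the rows. In the case of $\B'$ we have $P(\emptyset)=0$ and $P(I)=1$. Thus $P$ depends on every point, and $X=I$. Hence~\eqref{eq:P} and~\eqref{eq:rows} hold in both cases.

Let $U$ be a nonempty part of one row. Add $r$ other full rows to $U$, where $0\leq r<m$. The value of $P$ on the result is $1$ iff $a(U)+r=0$. So $a(U)$ is determined by the row and by $e_{|U|}$. In particular all points of a row have the same weight, which must be $1$. It follows that
\begin{equation}\label{eq:residues}
 e_k=e_l \text{ implies } k\equiv l\pmod m \qquad (1\leq k,l\leq q).
\end{equation}
Hence $|C|\geq m$, and $c(\A,\B)=m$.

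In the case of $\B'$ we show that $e_0,\dots,e_m,e_{q-m},\dots,e_q$ are distinct. By~\eqref{eq:residues} three cases remain.

{\bf Case $e_0=e_k$ with $1\leq k\leq m$:} The value of $P$ on $m-k$ full rows is $0$. It becomes $1$ when we add $k$ points of another row, a contradiction.

{\bf Case $e_{q-m}=e_q$:} Removing $m$ points of one row from $I$ leaves a set that is not small. This changes the value of $P$ from $1$ to $0$, a contradiction.

{\bf Case $e_k=e_l$ with $k\leq m$ and $l\geq q-m$:} Let $S_j$ have $m$ points in the first row and $j$ points in each other row. Then $a(S_j)=0$. The set $S_k$ is disjoint from one of its images under $\Gamma$. One of the two is small, so $P(S_k)=1$. The set $S_l$ covers $I$ together with one of its images. One of the two is not small, so $P(S_l)=0$. This contradicts $e_k=e_l$.

Thus $|C|\leq2m+1$ is impossible, and $c(\A,\B')=2m+2$. Theorem~\ref{thm:main} now gives $m(\A,\B')=m$.

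For~\eqref{it:noaffine}, suppose there is an affine sandwich. Choose distinct points $i_0,\dots,i_{4m}\in I$. The alternating sum yields $P\in R^{\B'}$ such that $P(S)$ depends only on $\delta(S):=\sum_j(-1)^j[i_j\in S]$. From $P(\emptyset)=0$ and $P(I)=1$ we get $P(S)=\delta(S)$ whenever $\delta(S)\in\{0,1\}$. So $P$ depends on all $i_j$, and they all lie in $X$ for a weighting $(X,\mu,a)$ that represents $P$. Among the $2m$ pairs $\{i_{2j-1},i_{2j}\}$ there are $m$ whose union is not in $\mu$. Some nonempty union $S$ of these $m$ pairs has weight $0$. Then $P(S)=1$ but $\delta(S)=0$, a contradiction.
\end{proof}

\section{Absorption and translations}\label{sec:tools}

From now on algebras are finite and idempotent, and subuniverses are nonempty. We say that $U\leq G$ \emph{absorbs} $G$ if some \emph{ternary} term takes values in $U$ whenever at least two arguments are in $U$. An algebra is \emph{absorption-free} if no proper subuniverse absorbs it. Absorption passes to homomorphic images, to nonempty preimages and to nonempty intersections with subalgebras. Hence quotients and finite products of absorption-free algebras are absorption-free.

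The \emph{link congruence} of $Q\leq G\times H$ is the transitive closure of the relation ``$u$ and $u'$ have a common neighbor in $Q$'' on the first projection of $Q$. If it has only one class, $Q$ is \emph{linked}. A Taylor algebra is \emph{minimal} if each of its Taylor reducts has the same term operations as the algebra itself. We use the following known results.

\begin{itemize}
\item[(T1)] Every Taylor algebra has a minimal Taylor reduct. Subalgebras, quotients and finite powers of minimal Taylor algebras are minimal Taylor~\cite[Section 5]{BBBKZ}.
\item[(T2)] In a minimal Taylor algebra, the union of two absorbing subuniverses is a subuniverse, and absorption is transitive~\cite[Section 5]{BBBKZ}.\footnote{In these algebras $U$ absorbs $G$ by a ternary term iff it absorbs by a term of some arity and $(a,a)$ is not generated by $(\{a\}\times U)\cup(U\times\{a\})$ for any $a\in G\setminus U$; see also~\cite[Section 2.2]{Zh}. Both conditions are transitive.}
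\item[(T3)] If $G$ is Taylor and absorption-free, then $G^2$ is its only linked subdirect binary relation. Further $G$ has a \emph{transitive} term, that is, one that remains onto $G$ when any single argument is fixed to any value; see~\cite{BK} and~\cite[Section 4.1]{BBBKZ}.
\item[(T4)] Let $G$ be Taylor and $Q\leq G^2$ subdirect. If the digraph $Q$ has a closed oriented walk with one more forward than backward edge, then it has a loop~\cite{BKN,BK}.
\item[(T5)] A solvable Taylor algebra has a Mal'tsev term, and all subalgebras of its finite powers are absorption-free~\cite{BKS}.
\end{itemize}

In this section all algebras are quotients of subalgebras of finite powers of one minimal Taylor algebra. By (T2), minimal absorbing subuniverses are absorption-free. Call an algebra \emph{covered} if it is the union of its minimal absorbing subuniverses. Absorption-free algebras are covered, and so are quotients of covered algebras. The first lemma is standard.

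\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item\label{it:link} If $Q'$ absorbs $Q\leq G\times H$, then the link congruence of $Q'$ is the restriction of that of $Q$.
\item\label{it:full} If $G,H$ are absorption-free and $Q\leq G\times H$ is subdirect and linked, then $Q=G\times H$.
\item\label{it:helly} Let $Q\leq\prod G_i$ and let $U_i$ absorb $G_i$. Suppose that for all $i,j$ some $w\in Q$ has $w_i\in U_i$ and $w_j\in U_j$. Then $Q\cap\prod U_i$ is nonempty and absorbs $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For~\eqref{it:link} let $p$ witness the absorption. Let $e=(u,v)$ and $e'=(u',v')$ be in $Q'$, and take a path from $u$ to $u'$ in $Q$. Its images under $p(\cdot,e,e)$, $p(e',\cdot,e)$ and $p(e',e',\cdot)$ form a path from $u$ to $u'$ in $Q'$.

For~\eqref{it:full} apply (T3) to the relation $\{((u,v),(u',v')):(u,v')\in Q\}$ on $G\times H$.

For~\eqref{it:helly} note that $\prod U_i$ absorbs $\prod G_i$ by transitivity. So one term $p$ works for all $i$. By induction on $|J|$ we find $w\in Q$ with $w_i\in U_i$ for all $i\in J$. If $|J|\geq3$, apply $p$ to such tuples for three different sets $J\setminus\{j\}$.
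\end{proof}

\begin{lemma}\label{lem:slices}
Let $Z\leq G\times G'\times H$ with $H$ covered. Suppose that each slice $Z_h:=\{(u,v):(u,v,h)\in Z\}$ for $h\in H$ projects onto $G$. Then all slices have the same link congruence.
\end{lemma}

\begin{proof}
Let $(u,v),(u',v)\in Z_h$. For a $k$-ary term $t$ let $u_i$ be the value of $t$ on $i$ copies of $u'$ followed by $k-i$ copies of $u$. So $u_0=u$ and $u_k=u'$. Let $h_1,\dots,h_k\in H$ with $h_i=h$. Apply $t$ to triples $(u',*,h_j)\in Z$ for $j<i$, to $(u,v,h)$ or $(u',v,h)$ in position $i$, and to triples $(u,*,h_j)\in Z$ for $j>i$. This shows that $u_{i-1},u_i$ have a common neighbor in the slice at $t(h_1,\dots,h_k)$.

Let $M$ be a minimal absorbing subuniverse of $H$ and $h'\in M$. If $h\in M$, take a transitive term of $M$. For each $i$ we can arrange $t(h_1,\dots,h_k)=h'$. Thus the link congruence is constant on $M$. For arbitrary $h$, take a term that witnesses the absorption of $M$, and $h_j=h'$ for $j\neq i$. All three slices that occur are indexed by elements of $M$. So $u,u'$ are linked in $Z_{h'}$. As $H$ is covered, $h'$ was arbitrary.
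\end{proof}

A \emph{translation group} of an algebra $G$ is a group $L$ of permutations of $G$ such that $L$ is a subalgebra of $G^G$ and the evaluation map $L\times G\to G$ is a homomorphism. That is, for all terms $t$,
\begin{equation}\label{eq:translation}
 t(l_1u_1,\dots,l_ku_k)=t(l_1,\dots,l_k)\,t(u_1,\dots,u_k).
\end{equation}
The orbits of $L$ form a congruence, whose quotient we denote by $G/L$. A covered algebra is a \emph{tower} if repeated factoring by translation groups reduces it to one element. Given a Mal'tsev term $d$ of $G$, we call $e\geq1$ a \emph{period} of $G$ if the $e$-th iterate of $d(\cdot,v,w)$ is the identity for all $v,w\in G$.

\begin{lemma}\label{lem:translations}
Let $L$ be a translation group of a covered algebra $G$.
\begin{enumerate}
\item\label{it:free} $L$ acts freely, and its orbit congruence is abelian.
\item\label{it:descend} $L$ induces a translation group $L'$ on every quotient $G'$ of $G$, and $G'/L'$ is a quotient of $G/L$.
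\item\label{it:period} Let $d$ be a Mal'tsev term of $G$. Then $d(u,v,lv)=lu$ for $l\in L$. If $e$ is a period of $G/L$ and $l^f=1$ for all $l\in L$, then $ef$ is a period of $G$.
\end{enumerate}
Consequently a tower $G$ is solvable, has period $|G|$, and all its quotients are towers.
\end{lemma}

\begin{proof}
For~\eqref{it:free} apply Lemma~\ref{lem:slices} to the triples $(l,lu,u)$. The kernel of $l\mapsto lu$ does not depend on $u$, so it is trivial. By~\eqref{eq:translation}, translating some arguments of a term changes its value by an element of $L$ that does not depend on the other arguments. With freeness this gives the term condition.

For~\eqref{it:descend} note that by~\eqref{eq:translation} every term operation of $L$ is a group homomorphism $L^k\to L$. So $L$ is an abelian algebra, and it is absorption-free by (T5). Let $\nu\colon G\to G'$ be the quotient map. By Lemma~\ref{lem:slices} for the triples $(u,\nu(lu),l)$, all maps $\nu l$ have the same kernel as $\nu$. Hence $L$ acts on $G'$, and~\eqref{eq:translation} is inherited.

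For~\eqref{it:period} we have $d(u,v,lv)=d(1,1,l)\,d(u,v,v)=lu$. Similarly $\tau:=d(\cdot,v,w)$ commutes with $L$. For each $u$ there is $l\in L$ with $\tau^eu=lu$. Thus $\tau^{ef}u=l^fu=u$.
\end{proof}

Translation groups arise when a coordinate of a relation is independent of each of several others but not of all of them together.

\begin{lemma}\label{lem:tower}
Let $Q\leq G\times G_0\times\dots\times G_k$ be subdirect with $G$ covered. For $j\geq1$ assume that $G_j$ is absorption-free and that $Q$ projects onto $G\times G_j$. Let $\lambda_j$ be the link congruence of the projection of $Q$ to $G\times(G_0\times\dots\times G_j)$. Then for $j\geq1$ the algebra $G/\lambda_j$ has a translation group whose orbit congruence is $\lambda_{j-1}/\lambda_j$.
\end{lemma}

\begin{proof}
Factor $G$ by $\lambda_j$, merge the coordinates $0,\dots,j-1$, and drop those after $j$. Now $Q\leq G\times G'\times G_j$, and the first entry of a triple in $Q$ is determined by the other two. Let
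\[ Z:=\{(u,u',(v,v'))\ :\ (u,w,v),(u',w,v')\in Q \text{ for some } w\}. \]
The last projection $H$ of $Z$ is a reflexive relation on $G_j$. Let $H'$ be a minimal absorbing subuniverse of $H$. It is subdirect in $G_j^2$, since $G_j$ is absorption-free. The two ends of an edge in $H'$ are linked in $H$, hence in $H'$ by Lemma~\ref{lem:basic}\eqref{it:link}. So $H'$ contains a loop $h_0$ by (T4). The slice $Z_{h_0}$ is the equality relation on all of $G$.

Let $Z':=Z\cap(G^2\times H')$. Consider its projection to $G\times H'$, for either copy of $G$, and restrict it to $M\times H'$ for a minimal absorbing subuniverse $M$ of $G$. The result contains $M\times\{h_0\}$, and its second projection absorbs $H'$. So it is linked and subdirect, and it equals $M\times H'$ by Lemma~\ref{lem:basic}\eqref{it:full}. Since $G$ is covered, $Z_h$ is subdirect in $G^2$ for every $h\in H'$. By Lemma~\ref{lem:slices} its link congruence is equality. Hence $Z_h$ is the graph of a permutation $l_h$, and $(h,u)\mapsto l_hu$ is a homomorphism $H'\times G\to G$.

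Let $L$ be the group generated by the $l_h$. As $l_{h_0}=1$, for large $r$ it is the set of all products $l_{h_1}\cdots l_{h_r}$. The map $(h_1,\dots,h_r,u)\mapsto l_{h_1}\cdots l_{h_r}u$ is a homomorphism, so $L$ is a translation group. The projections of $Z'$ and $Z$ to $G^2$ are reflexive. Their link congruences are the orbit congruence of $L$ and $\lambda_{j-1}/\lambda_j$, respectively. They coincide by Lemma~\ref{lem:basic}\eqref{it:link}.
\end{proof}

\section{Bounding the modulus}\label{sec:modulus}

We prove Theorem~\ref{thm:terms}. The plan is to isolate a tower $N$ with a period $m\leq|C|$, to solve the problem in $N$ with modulus $m$, and to lift the solution without changing $m$.

By (T1) we may assume that $C$ is minimal Taylor. Let $F\leq C^2$ be generated by $x:=(c_1,c_0)$ and $y:=(c_0,c_1)$. Swapping the two entries is an automorphism $\sigma$ of $F$. The theorem is vacuous for $|X|=1$, so let $|X|\geq2$. Let $W_X$ be the algebra of all tuples $w$ of the form
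\[ w_S=(t[S],t[\bar S])\in F \qquad (\emptyset\neq S\subsetneq X) \]
for a term $t$. It is generated by the tuples of the projections, and $w_{\bar S}=\sigma w_S$. A surjection $\pi\colon Y\to X$ induces a homomorphism $W_Y\to W_X$, $w\mapsto(w_{\pi^{-1}(S)})_S$, by identification of variables. For a maximal intersecting family $\mu$ on $X$ let $\mu^\circ:=\mu\setminus\{X\}$.

\begin{lemma}\label{lem:D}
There is a minimal absorbing subuniverse $D$ of $F$ such that for all $X$ and $\mu$
\[ W_\mu:=\{w\in W_X\ :\ w_S\in D\text{ for all }S\in\mu^\circ\} \]
is nonempty, absorbs $W_X$, and projects onto $D$ or $D^2$ on any one or two coordinates from $\mu^\circ$.
\end{lemma}

\begin{proof}
Let $E\leq F^2$ be generated by $(x,x),(x,y),(y,x)$. It is symmetric and contains $F\times\{x\}$, so it is subdirect and linked. Choose $D$ minimal among the absorbing subuniverses of $F$ for which $E\cap D^2$ is subdirect in $D^2$. Then $E\cap D^2$ is linked by Lemma~\ref{lem:basic}\eqref{it:link}. Suppose that $U_0\neq D$ absorbs $D$. Let $U_{i+1}$ be the set of neighbors of $U_i$ in $E\cap D^2$. All $U_i$ absorb $D$, and $U_i\neq D=U_{i+1}$ for some $i$ by linkedness. Then $E\cap U_i^2$ is subdirect in $U_i^2$, contrary to the choice of $D$. So $D$ is absorption-free.

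Let $S,T\in\mu^\circ$ be distinct. The projection of $W_X$ to $S,T$ contains $(x,x)$ and at least two of $(x,y),(y,x),(y,y)$. So it contains $E$ or the diagonal, and it meets $D^2$. It also contains $F\times\{x\}$ or $F\times\{y\}$, so it is linked. By Lemma~\ref{lem:basic}\eqref{it:helly}, $W_\mu$ is nonempty and absorbs $W_X$. Its projection to any $S\in\mu^\circ$ absorbs $D$ and so equals $D$. Its projection to $S,T$ is $D^2$ by Lemma~\ref{lem:basic}\eqref{it:link} and~\eqref{it:full}.
\end{proof}

View $W_X$ as a relation between the coordinate $S$ and all coordinates other than $S,\bar S$. Let $\gamma_{X,S}$ be its link congruence on $F$. For a surjection $\pi\colon Y\to X$ we have $\gamma_{Y,\pi^{-1}(S)}\subseteq\gamma_{X,S}$. As $F$ is finite, there are $n_0\geq2$ and $\gamma$ such that
\[ \gamma_{X,S}=\gamma\quad\text{whenever } |S|,|\bar S|\geq n_0 . \]
By (T2), $G:=D\cup\sigma D$ is a subalgebra of $F$. Clearly it is covered.

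\begin{lemma}\label{lem:N}
There are a tower $N$ and a homomorphism $\nu\colon G\to N$ whose restriction to $D$ is onto and has kernel $\gamma\cap D^2$. Moreover $N$ has a Mal'tsev term $d$ with a period $m\leq|C|$.
\end{lemma}

\begin{proof}
Fix $X,S$ with $|S|=|\bar S|=n_0$. Extend $\{S\}\cup\{\bar S\cup\{i\}:i\in S\}$ to a maximal intersecting family $\mu$. Then $S$ is a minimal member of $\mu$. So replacing $S$ by $\bar S$ gives another maximal intersecting family $\mu'$. Let $T_1,\dots,T_k$ list $\mu^\circ\setminus\{S\}$. By (T2), $W:=W_\mu\cup W_{\mu'}$ is an algebra. Using the coordinates $S,T_1,\dots,T_k$ we regard it as a subalgebra of $G\times D^k$. By Lemma~\ref{lem:D} its projection to each pair $S,T_j$ is $G\times D$.

Let $\nu\colon G\to N$ be the quotient map of the link congruence of $W\leq G\times D^k$. By Lemma~\ref{lem:tower} with trivial $G_0$, the algebra $N$ is a tower. By (T5) it has a Mal'tsev term $d$, and $\nu(D)=N$. Since $W_\mu$ absorbs both $W$ and $W_X$, Lemma~\ref{lem:basic}\eqref{it:link} shows that the kernel of $\nu$ on $D$ is $\gamma\cap D^2$. So $N$ has period $|N|\leq|C|^2$. To improve this we treat the two entries of $w_S$ separately.

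Let $D^+,D^-\leq C$ be the two projections of $D$. Both projections of $G$ equal the covered algebra $G':=D^+\cup D^-$. Apply Lemma~\ref{lem:tower} to $W\leq G'\times G'\times D^k$, with the second copy of $G'$ as $G_0$. We obtain congruences $\lambda_0\supseteq\dots\supseteq\lambda_k$ of $G'$ and translation groups $L_j$ of $G'/\lambda_j$. Here $\lambda_0$ is the link congruence of $G\leq G'\times G'$. By Lemma~\ref{lem:basic}\eqref{it:link} its restrictions to $D^+$ and $D^-$ are the link congruences of $D$ and $\sigma D$. The minimal absorbing subuniverses $D^+,D^-$ of $G'$ are equal or disjoint. In either case each is a union of $\lambda_0$-classes. Since the $L_j$ act freely,
\begin{equation}\label{eq:count}
 |D^+/\lambda_0|\cdot|L_1|\cdots|L_k|=|D^+/\lambda_k|\leq|C|.
\end{equation}
Let $D_j$ be the image of $D$ in $D^+/\lambda_j\times D^-/\lambda_j$. Then $D_0$ is the graph of a bijection, so $|D_0|=|D^+/\lambda_0|$.

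{\bf Claim 1:} \emph{For $j\geq1$ the group $L_j\times L_j$ induces a translation group of $D_j$ with quotient $D_{j-1}$.}

Each class of $\lambda_0/\lambda_j$ is solvable by Lemma~\ref{lem:translations}\eqref{it:free}, hence absorption-free. A connected component of the bipartite graph $D_j$ is a linked subdirect relation between two such classes. So it is their full product. Thus $L_j\times L_j$ acts on $D_j$ entrywise, and the claim follows.

{\bf Claim 2:} \emph{The restriction of $\nu$ to $D$ factors through $D_k$.}

Call two elements of $D$ \emph{related} if they have the same image in $D_k$. Related elements lie in the same connected component $Q$ of $D\leq D^+\times D^-$. Let $Q_0$ be a minimal absorbing subuniverse of $Q$. By Lemma~\ref{lem:basic}\eqref{it:link} and~\eqref{it:full}, $Q_0=M^+\times M^-$ with absorption-free factors. By Lemma~\ref{lem:slices} the maps $\nu(\cdot,v)$ for $v\in M^-$ have a common kernel $\varepsilon$ on $M^+$.

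Let $u,u'\in M^+$ be congruent modulo $\lambda_k$. As $W_\mu$ absorbs $W$, they are linked by steps between tuples $w,w'\in W_\mu$ that differ only in the first entry of the coordinate $S$. Each such step has $(w_S,w'_S)\in\gamma$, so it preserves $\nu(w_S)$. Hence $u,u'$ are linked in
\[ \{(r,(s,\nu(r,s)))\ :\ (r,s)\in Q\}. \]
By Lemma~\ref{lem:basic}\eqref{it:link} they remain linked when $Q$ is replaced by $Q_0$. This means $(u,u')\in\varepsilon$. The same argument with $W_{\mu'}$ and $\gamma_{X,\bar S}=\gamma$ applies to $M^-$. So $\nu$ identifies related elements of $Q_0$. The algebra of related pairs in $Q_0^2$ absorbs the algebra of related pairs in $Q^2$. By (T5) both have the same image in $N^2$, which proves Claim 2.

By the two claims and Lemma~\ref{lem:translations}\eqref{it:descend}, we can factor $N$ successively by translation groups of exponents dividing $|L_k|,\dots,|L_1|$ and arrive at a quotient $N'$ of $D_0$. As a quotient of $N$, the algebra $N'$ is a tower and has period $|N'|\leq|D^+/\lambda_0|$. By Lemma~\ref{lem:translations}\eqref{it:period}, $N$ has period $m:=|N'|\cdot|L_1|\cdots|L_k|$. Finally $m\leq|C|$ by~\eqref{eq:count}.
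\end{proof}

Fix $N,\nu,d,m$ as in Lemma~\ref{lem:N}. Let $V_X$ be the coordinatewise image under $\nu$ of the algebra of all $w\in W_X$ with entries in $G$. Every $W_\mu$ absorbs the latter algebra. So by (T5)
\begin{equation}\label{eq:V}
 \nu(W_\mu)=V_X\quad\text{for every maximal intersecting family $\mu$ on $X$.}
\end{equation}

\begin{lemma}\label{lem:solve}
There is $\varphi\colon\Z_m\to N$ such that $(\varphi(a(S)))_S\in V_X$ for all $X$ and all $a\colon X\to\Z_m$ with sum $1$.
\end{lemma}

\begin{proof}
Call a pair of maps $\varphi_0,\varphi_1\colon\Z_m\to N$ \emph{admissible} if for all such $X,a$ and all $i\in X$
\[ v^i:=\bigl(\varphi_{[i\in S]}(a(S))\bigr)_S\in V_X. \]
We need an admissible pair with $\varphi_0=\varphi_1$.

First we find an admissible pair of constant maps. Given $X$ and $i\in X$, take a large set $Y$, a point $o\in Y$, and $w\in W_\mu$ for the family $\mu$ of subsets of $Y$ containing $o$. Color each nonempty $U\subseteq Y\setminus\{o\}$ by $w_U\in G$. By the finite unions theorem~\cite[Chapter 3]{GRS} there are $|X|-1$ disjoint nonempty subsets of $Y\setminus\{o\}$ all of whose nonempty unions have the same color $e$. Map these sets to the distinct points of $X\setminus\{i\}$, and map the rest of $Y$ to $i$. The induced tuple in $W_X$ has entry $e$ if $i\notin S$ and $\sigma e$ if $i\in S$. An element $e$ with this property for $X$ also has it for smaller sets. Since $G$ is finite, one $e$ works for all $X$ and $i$. So $(\nu(e),\nu(\sigma e))$ is admissible.

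Given an admissible pair and $r\in\Z_m$, abbreviate $z_b:=\varphi_b(r)$ and put
\[ \varphi_0'(r):=d(\cdot,z_0,z_1)^{r}(z_0),\qquad \varphi_1'(r):=d(\cdot,z_1,z_0)^{1-r}(z_1). \]
These iterates are well defined because $m$ is a period. To see that the new pair is admissible, fix $X,a$ and $o\in X$. Start with $v^o$, and for each $i\in X$ in turn apply $d(\cdot,v^o,v^i)$ exactly $a(i)$ times. The result is in $V_X$. At the coordinate $S$, the map for $i$ is the identity unless $S$ separates $i$ from $o$. So the entry at $S$ is $\varphi'_{[o\in S]}(a(S))$, as required.

Write the tower as $N=N_s,\dots,N_0$, where $N_0$ is trivial and $N_{j-1}$ is the quotient of $N_j$ by a translation group. Suppose that $\varphi_0,\varphi_1$ agree in $N_{j-1}$. Then in $N_j$ we have $z_1=lz_0$ for some translation $l$. By Lemma~\ref{lem:translations}\eqref{it:period},
\[ \varphi_0'(r)=l^rz_0=l^{r-1}z_1=\varphi_1'(r)\quad\text{in } N_j. \]
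So after $s$ rounds the two maps are equal.
\end{proof}

For $n\in N$ let $D(n):=D\cap\nu^{-1}(n)$, and fix a minimal absorbing subuniverse $M(n)$ of $D(n)$. Within these sets the coordinates can be chosen independently.

\begin{lemma}\label{lem:lift}
Regard $W_\mu$ as a subalgebra of $D^{\mu^\circ}$, and let $V$ be its image in $N^{\mu^\circ}$. Then $\prod_{S\in\mu^\circ}M(v_S)\subseteq W_\mu$ for all $v\in V$.
\end{lemma}

\begin{proof}
Let $Q:=\{w\in W_\mu:\nu(w)=v\}$. Call a subalgebra of $W_\mu$ \emph{$S$-linked} if it is linked as a relation between the coordinate $S$ and the remaining ones.

Fix $S\in\mu^\circ$ and let $n:=v_S$. Let $\pi\colon Y\to X$ have fibers of size $n_0$. Extend the preimages of the members of $\mu$ to a maximal intersecting family $\eta$ on $Y$. By Lemma~\ref{lem:basic}\eqref{it:link} the link congruence of $W_\eta$ at $\pi^{-1}(S)$ is $\gamma\cap D^2$, and $D(n)$ is one of its classes. Since $\pi$ maps $W_\eta$ into $W_\mu$, the algebra $\{w\in W_\mu:w_S\in D(n)\}$ is $S$-linked. So is its absorbing subalgebra
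\[ U_S:=\{w\in W_\mu\ :\ w_S\in M(n)\}. \]
By (T5), $\nu$ maps $U_S$ onto the absorption-free algebra $V':=\{v'\in V:v'_S=n\}$. Tuples in $U_S$ that differ only at $S$ have the same image in $V'$. Hence $\{(w_S,\nu(w)):w\in U_S\}$ is linked, and it equals $M(n)\times V'$ by Lemma~\ref{lem:basic}\eqref{it:full}. By Lemma~\ref{lem:slices}, all fibers of $U_S\to V'$ have the same link congruence on $M(n)$. Every linking step in $U_S$ takes place within one fiber, so this congruence is total. Thus $U_S\cap Q$ is $S$-linked and projects onto $M(v_S)$.

Next let $S,T\in\mu^\circ$. The set $U_S\cap U_T$ is nonempty by Lemma~\ref{lem:D}. It absorbs $\{w\in W_\mu:w_S\in D(v_S),\ w_T\in D(v_T)\}$. By (T5) both have the same image in $V$, so $U_S\cap U_T$ meets $Q$. By Lemma~\ref{lem:basic}\eqref{it:helly}, $Q\cap\prod_S M(v_S)$ is nonempty and absorbs $Q$. Let $Q_0$ be a minimal absorbing subuniverse of this intersection.

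For every $S$, the algebra $Q_0$ absorbs $U_S\cap Q$. So it is $S$-linked and projects onto $M(v_S)$. All projections of $Q_0$ are absorption-free. By Lemma~\ref{lem:basic}\eqref{it:full}, $Q_0$ is the product of $M(v_S)$ and its projection to the other coordinates. As this holds for all $S$, we get $Q_0=\prod_S M(v_S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:terms}]
Take $m\leq|C|$ from Lemma~\ref{lem:N} and $\varphi$ from Lemma~\ref{lem:solve}. Define $h$ by choosing, for every $r\in\Z_m$, a pair
\[ \bigl(h(1,r),\,h(0,1-r)\bigr)\in M(\varphi(r)). \]
Let $(X,\mu,a)$ be an $m$-weighting. By Lemma~\ref{lem:solve}, \eqref{eq:V} and Lemma~\ref{lem:lift} there is a term $t$ with
\[ (t[S],t[\bar S])=\bigl(h(1,a(S)),\,h(0,a(\bar S))\bigr)\quad\text{for all }S\in\mu^\circ. \]
Every nonempty proper subset of $X$ is in $\mu^\circ$ or has its complement there. So $t$ is as required.
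\end{proof}

\section{Summary}

For Boolean $\A$, and assuming $\mathrm{P}\neq\mathrm{NP}$, every tractable sandwich of finite size $n$ can be replaced by one of the explicit structures $\K_1(\A),\dots,\K_n(\A)$. This places $c(\A,\B)$ between $m(\A,\B)$ and $2\,m(\A,\B)+2$, and both ends occur for every value of $m(\A,\B)$. We have not determined what happens in between.

\begin{problem}
Which pairs $(m,c)$ with $m<c<2m+2$ are of the form $(m(\A,\B),c(\A,\B))$ for Boolean $\A,\B$?
\end{problem}

\begin{thebibliography}{99}

\bibitem{AB} K.~Asimi and L.~Barto, \emph{Finitely (in)tractable promise constraint satisfaction problems}, arXiv:2010.04618.

\bibitem{Ba} L.~Barto, \emph{Promises make finite (constraint satisfaction) problems infinitary}, LICS 2019, arXiv:1909.04878.

\bibitem{BBBKZ} L.~Barto, Z.~Brady, A.~Bulatov, M.~Kozik and D.~Zhuk, \emph{Minimal Taylor algebras as a common framework for the three algebraic approaches to the CSP}, LICS 2021, arXiv:2104.11808.

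\bibitem{BK} L.~Barto and M.~Kozik, \emph{Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem}, Log. Methods Comput. Sci. 8 (2012), no.~1.

\bibitem{BKN} L.~Barto, M.~Kozik and T.~Niven, \emph{The CSP dichotomy holds for digraphs with no sources and no sinks}, SIAM J. Comput. 38 (2009).

\bibitem{BKS} L.~Barto, M.~Kozik and D.~Stanovsk\'y, \emph{Mal'tsev conditions, lack of absorption, and solvability}, Algebra Universalis 74 (2015).

\bibitem{Br} Z.~Brady, \emph{Examples, counterexamples, and structure in bounded width algebras}, arXiv:1909.05901.

\bibitem{BG} J.~Brakensiek and V.~Guruswami, \emph{Promise constraint satisfaction: algebraic structure and a symmetric Boolean dichotomy}, arXiv:1704.01937.

\bibitem{BJK} A.~Bulatov, P.~Jeavons and A.~Krokhin, \emph{Classifying the complexity of constraints using finite algebras}, SIAM J. Comput. 34 (2005).

\bibitem{DEMMNS} G.~Deng, E.~El Sai, T.~Manders, P.~Mayr, P.~Nakkirt and A.~Sparks, \emph{Sandwiches for promise constraint satisfaction}, arXiv:2003.07487.

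\bibitem{GRS} R.~Graham, B.~Rothschild and J.~Spencer, \emph{Ramsey Theory}, 2nd ed., Wiley, 1990.

\bibitem{KMZ} A.~Kazda, P.~Mayr and D.~Zhuk, \emph{Small promise CSPs that reduce to large CSPs}, Log. Methods Comput. Sci. 18 (2022), arXiv:2109.07924.

\bibitem{Po} E.~Post, \emph{The Two-Valued Iterative Systems of Mathematical Logic}, Princeton University Press, 1941.

\bibitem{Zh} D.~Zhuk, \emph{A simplified proof of the CSP Dichotomy Conjecture and XY-symmetric operations}, arXiv:2404.01080.

\end{thebibliography}

\end{document}
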